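# Effective δ-processes for the T-exponential of Isotropic Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Il'yn, Sirota and Zybin obtain the generalized Lyapunov exponents of an isotropic T-exponential by shifting the argument of the cumulant function of the noise. We ask whether this formula can be made exact, for a Poisson sequence of bounded isotropic kicks, by replacing the noise with another isotropic δ-process.

For real $2\times2$ matrices this is always possible. For $N\ge3$ it is impossible for a weakly open and dense set of kick distributions. For kicks with fixed singular values, not all equal, it is never possible if $N\ge4$. If $N=3$ and such kicks preserve volume and are sufficiently weak, it is possible exactly when the Lyapunov spectrum is symmetric. Among noncompact simple Lie groups with finite centre, every kick admits the replacement only in the complex groups and in those locally isomorphic to $SL(2,\mathbb R)$.

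*Keywords:* Lyapunov exponents, T-exponential, cumulant function, spherical functions, stationary phase.

## 1. Introduction

The deformation of a fluid element obeys $\partial_tQ=QA$, where $A(t)$ is a random $N\times N$ matrix. For isotropic Gaussian white noise the statistics of stretching is known exactly [4]. Non-Gaussian noise was treated in [1] by functional integration, with the result
$$
w^{(X)}(\eta)=w(\eta+\eta_0)-w(\eta_0),\qquad (\eta_0)_k=k-\tfrac{N+1}{2}. \tag{1}
$$
Here $w$ is the cumulant function of $A$, and $w^{(X)}$, for diagonal $\eta$, is the generalized Lyapunov exponent. Finite correlation times were considered in [2,3], and [2] reduces them to an effective δ-process.

Formula (1) converts a product of isotropic matrices into a sum of isotropic matrices. We ask whether such a conversion exists at all. Given the true $w^{(X)}$, is there *any* isotropic δ-process whose cumulant function satisfies (1)?

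For complex matrices the answer is yes, by Harish-Chandra's formula for spherical functions [5]. This is the basis of Klyachko's comparison of products and sums [7], which adapts the wrapping theorem of Dooley and Wildberger [6]. For real matrices, the sets of possible spectra of products and sums still correspond [8], but this says nothing about probabilities. The transfer of convolutions between a symmetric space and its tangent space is studied at the level of distributions in [9]. Positivity is known for the expansion of spherical functions in exponentials, even for arbitrary positive multiplicities [12]. It can fail between Bessel functions of different multiplicities [11]. We have not found the present question treated in the literature.

We consider a Poisson sequence of bounded isotropic kicks. An effective process always exists for $N=2$ (Theorem 1), and generically does not exist for $N\ge3$ (Theorem 4). For kicks with fixed singular values, Theorems 2–4 decide every case except one: strong three-dimensional kicks whose singular values form a geometric progression. Theorem 5 is a converse to the complex case for all noncompact simple groups.

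The obstruction is geometric. In two dimensions the effective noise replaces a pair of stretching exponents by a random, closer pair. In higher dimensions the pair can move past a third exponent. A saddle point of the stretching would then have to be imitated by an extremum, and the two produce different singularities in the probability density.

## 2. Kicks and their effective process

As in [1], write $Q=z\,d\,R$, with $z$ upper unitriangular, $d$ positive diagonal and $R$ orthogonal. Put $x(Q)=(\ln d_1,\dots,\ln d_N)$. We identify vectors with diagonal matrices.

The *shape* of $Q$ is the vector $a_1\le\dots\le a_N$ of logarithms of its singular values. Define a measure $\Gamma_a$ on $\mathbb R^N$ and its Laplace transform by
$$
\int g\,d\Gamma_a=\int g\big(x(Oe^a)\big)\,e^{-\eta_0\cdot x(Oe^a)}\,dO,\qquad
\varphi_u(a)=\int e^{u\cdot x}\,d\Gamma_a , \tag{2}
$$
where $dO$ is the Haar probability measure. This is the spherical function of $GL(N,\mathbb R)$. It is symmetric in $u$ and satisfies $\varphi_{-u}(a)=\varphi_u(-a)$ [5, Ch. IV]. On the support of $\Gamma_a$ we have $\sum x_k=\sum a_k$ and $a_1\le x_k\le a_N$.

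For a symmetric matrix $Y$ with eigenvalues $y_1\le\dots\le y_N$, let $\Gamma^0_y$ be the distribution of the diagonal of $OYO^T$. Its Laplace transform is denoted by $\psi_u(y)$.

Let $Q(t)$ be the product of independent, identically distributed isotropic kicks $Q_1,Q_2,\dots$, arriving at Poisson times of unit rate. The distribution $m$ of their shape is assumed to have compact support. For $Q_n=e^{A_n}$, this is the T-exponential of $\sum A_n\delta(t-t_n)$, with each δ-function understood as the limit of a narrow pulse.

We have $x(Q_1Q_2)=x(Q_1)+x(R_1Q_2R_1^T)$. By isotropy the increments of $x$ are independent, and
$$
w^{(X)}(\eta)=\frac1t\ln\big\langle e^{\eta\cdot x(Q(t))}\big\rangle=\int\varphi_{\eta+\eta_0}(a)\,m(da)-1 . \tag{3}
$$

A δ-process $A$ is the derivative of a matrix Lévy process. Its cumulant function is $w(u)=\ln\langle\exp\operatorname{tr}(u\int_0^1A\,dt)\rangle$. We call it *effective* if it is isotropic and (1) holds for all diagonal $\eta$, with left side (3).

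Call $m$ *linearizable* if there is a positive, rotation-invariant measure $\mu$ on symmetric matrices such that
$$
\int\Gamma_a\,m(da)=\int\Gamma^0_y\,\mu(dY). \tag{4}
$$
A shape $a$ is linearizable if $\delta_a$ is.

*An effective process exists if and only if $m$ is linearizable.* Given $\mu$, take the compound Poisson process with jump intensity $\mu$. Conversely, (1) and (3) show that the diagonal of $\int A\,dt$ is compound Poisson, with the left side of (4) as its jump intensity. If $Y\neq0$, the diagonal of $OYO^T$ is nonzero for almost all $O$. Hence the Lévy measure of the symmetric part of $\int A\,dt$ satisfies (4), after an atom at $0$ is added if necessary.

We shall use three elementary properties.

* The measure $\mu$ is unique, because its Fourier transform is invariant and is prescribed on diagonal matrices.
* If $|a_k|\le b$ on the support of $m$, then $\|Y\|\le b$ on the support of $\mu$. By compactness, linearizability is preserved under weak limits with uniformly bounded supports.
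* Linearizability is preserved when every shape is replaced by its traceless part. For a single shape the converse also holds.

## 3. Block decomposition

Let $N=n+n'$, and let $\xi,\xi'$ be the shapes of the two diagonal blocks of $zd$, where $Oe^a=zdR$. Averaging (2) over $O(n)\times O(n')$ gives
$$
\varphi_{(u,u')}(a)=\int\varphi_u(\xi)\,\varphi_{u'}(\xi')\;e^{(n'\sum\xi_i-n\sum\xi'_j)/2}\,dO . \tag{5}
$$

It follows that *a linearizable shape remains linearizable when its largest or smallest entry is deleted.*

To see this, take $n'=1$. Then $\xi'=\ln|e^a\mathbf n|$, where $\mathbf n$ is the last row of $O$. Under the measure $e^{u'Y_{NN}}\mu$, the upper $(N-1)\times(N-1)$ block of $Y$ linearizes the distribution of $\xi$ weighted as in (5). Normalize this distribution and let $u'\to+\infty$. The vector $\mathbf n$ concentrates on the top eigenspace of $a$, so the distribution tends to the point mass at $(a_1,\dots,a_{N-1})$. The limit $u'\to-\infty$ gives $(a_2,\dots,a_N)$.

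## 4. Two dimensions

Put $r=a_2-a_1>0$, $s=y_2-y_1$ and $v=x_2-x_1$. Under $dO$ we have $e^v=\cosh r+\sinh r\cos\phi$, with $\phi$ uniform. The densities of $v$ under $\Gamma_a$ and $\Gamma^0_y$ are therefore
$$
\frac1\pi(2\cosh r-2\cosh v)_+^{-1/2},\qquad \frac1\pi(s^2-v^2)_+^{-1/2}. \tag{6}
$$

Write $2\cosh r-2\cosh v=(r^2-v^2)\gamma_r(v^2)$. The series
$$
\gamma_r(X)=\sum_{k\ge1}\frac{2}{(2k)!}\,\frac{r^{2k}-X^k}{r^2-X}
$$
shows that $\gamma_r>0$ and $\gamma_r'>0$ for $X\ge0$. Define, on $0\le s\le r$,
$$
S_r(s)=\frac2\pi\int_0^{\pi/2}\gamma_r(s^2\cos^2\phi+r^2\sin^2\phi)^{-1/2}d\phi,\qquad
T_r(ds)=S_r(r)\,\delta_r(ds)-S_r'(s)\,ds. \tag{7}
$$
Thus $T_r$ has an atom $\sqrt{r/\sinh r}$ at $r$ and a *strictly positive density on the whole interval* $(0,r)$. Set $T_0=\delta_0$.

The first density in (6) is the integral of the second against $T_r$. Indeed, the injective Abel operator
$$
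g\mapsto 2\int_{s_0}^\infty\frac{g(v)\,v\,dv}{\sqrt{v^2-s_0^2}}
$$
sends both functions to $S_r(s_0)$ for $s_0<r$, and to zero for $s_0>r$. We have proved:

**Theorem 1.** *For $N=2$ every kick distribution is linearizable. The effective kick has the same trace as $a$, and the difference of its eigenvalues has intensity $T_r$.*

Representations of this kind are classical in transmutation theory [10]. What matters below is that $T_r$ spreads all the way to $s=0$.

## 5. Three dimensions

Throughout this section shapes and symmetric matrices are traceless.

### 5.1 Distribution of a block

Take $n=2$, $n'=1$ in (5). Write $x=x_3=-\xi_1-\xi_2$ and $r=\xi_2-\xi_1$.

If $Y$ has distinct eigenvalues, the eigenvalues $c_1<c_2$ of its compression to a uniformly random plane interlace them. Elliptic coordinates on the sphere give their classical density,
$$
\frac1{2\pi}(c_2-c_1)\prod_{i,j}|c_i-y_j|^{-1/2}.
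$$
The numbers $e^{-2\xi_i}$ are the eigenvalues of such a compression of $e^{-2a}$. On substitution, the exponential factors cancel the weight in (5). For distinct $a_j$ the weighted density of $\xi$ is therefore (see also [14])
$$
\frac1{2\pi}\,\sinh r\,\prod_{i,j}|\sinh(\xi_i-a_j)|^{-1/2},\qquad a_1<\xi_1<a_2<\xi_2<a_3 . \tag{8}
$$

Put $\zeta=\sinh^2(r/2)$ and $\zeta_j=\sinh^2(x/2+a_j)$. Then $\prod_i\sinh(\xi_i-a_j)=\zeta_j-\zeta$. For $a_2<x<a_3$, the integral of a function $g(\zeta)$ against (8), per unit $x$, equals
$$
\frac1\pi\int_0^{\pi/2}\frac{g(\zeta)\,d\phi}{\sqrt{\zeta_3-\zeta}},\qquad \zeta=\zeta_1\cos^2\phi+\zeta_2\sin^2\phi . \tag{9}
$$
Here
$$
\zeta_3-\zeta_1=\sinh(x-a_2)\sinh(a_3-a_1),\qquad \zeta_3-\zeta_2=\sinh(x-a_1)\sinh(a_3-a_2).
$$

The same formulas, with every $\sinh$ omitted, describe a randomly rotated $Y$. In that case $x=Y_{33}$, and $r$ is replaced by the difference $s$ of the eigenvalues of the upper $2\times2$ block.

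We note two consequences. First, in the flat case $\zeta_3-\zeta\ge(x-y_2)^2$ for $y_2<x<y_3$. Using also $Y\to-Y$, we get for every open interval $I$
$$
\operatorname{Prob}\{Y_{33}\in I,\ |Y_{33}-y_2|>\delta\}\le\frac{|I|}{2\delta}. \tag{10}
$$
This extends to multiple eigenvalues by Fatou's lemma.

Second, at $x=a_3$ we have $\zeta_1=\zeta_2$ and $\partial_x\zeta_1=-\partial_x\zeta_2$. So, whatever the smooth function $g$, the $x$-derivative of (9) at this endpoint is its value multiplied by
$$
-\tfrac14\big[\coth(a_3-a_1)+\coth(a_3-a_2)\big]. \tag{11}
$$
In the flat case the factor is $-\frac14[(y_3-y_1)^{-1}+(y_3-y_2)^{-1}]$.

### 5.2 Asymmetric kicks

**Theorem 2.** *Let $N=3$. If the middle entry $a_2$ of the traceless shape takes some value $c\ne0$ with positive probability, there is no effective δ-process.*

*Proof.* Suppose that $\mu$ exists. By (5), Theorem 1 and uniqueness, the distribution of $(Y_{33},s)$ under $\mu$ is obtained from the weighted distribution of $(x,r)$ by applying the kernel $T_r(ds)$.

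For $\varepsilon<|c|/3$ consider the event
$$
E_\varepsilon=\{|x-c|<\varepsilon,\ s<|c|\}.
$$
By interlacing, $y_2$ lies between $(-x-s)/2$ and $(-x+s)/2$. On $E_\varepsilon$ this gives $|x-y_2|>|c|/2$. Hence $\mu(E_\varepsilon)=O(\varepsilon)$ by (10).

Now fix a shape with $a_2=c$, and let $\mathbf n$ lie in a small fixed neighbourhood of the middle axis. There $r$ is close to $a_3-a_1>0$. Both $T_r([0,|c|))$ and the weight in (5) are bounded below by positive constants. Moreover,
$$
e^{2x}-e^{2c}=(e^{2a_3}-e^{2c})\,n_3^2-(e^{2c}-e^{2a_1})\,n_1^2 .
$$
This quadratic form is indefinite or degenerate. The part of the neighbourhood where $|x-c|<\varepsilon$ therefore has area at least a constant times $\varepsilon\ln(1/\varepsilon)$. Integrating over such shapes, Fatou's lemma gives $\mu(E_\varepsilon)/\varepsilon\to\infty$, a contradiction. ∎

For a fixed shape $a\neq0$, the condition $a_2\ne0$ means precisely that the Lyapunov spectrum is asymmetric. Indeed,
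$$
\lambda_3=\langle\ln|e^a\mathbf n|\rangle,\qquad \lambda_1=-\langle\ln|e^{-a}\mathbf n|\rangle,\qquad \lambda_2=-\lambda_1-\lambda_3 .
$$
Replace $\mathbf n$ by a Gaussian vector and put $D_\pm(\tau)=\det(1+\tau e^{\pm2a})$. Frullani's integral and the relation $D_\pm(1/\tau)=\tau^{-3}D_\mp(\tau)$ give
$$
\lambda_2=\frac12\int_0^1(1-\tau^{3/2})\big(D_+^{-1/2}-D_-^{-1/2}\big)\frac{d\tau}\tau .
$$
Since $D_--D_+=-8\tau(1-\tau)\prod_j\sinh a_j$, the exponent $\lambda_2$ has the sign of $a_2$.

### 5.3 Weak symmetric kicks

We now show that the exception in Theorem 2 does occur.

**Theorem 3.** *There is $h_0>0$ such that the shape $a=(-h,0,h)$ is linearizable for $0<h<h_0$. Thus sufficiently weak volume-preserving kicks of fixed shape in three dimensions have an effective δ-process if and only if $\lambda_2=0$.*

Let $\mu$ be the invariant distribution on traceless symmetric matrices whose Fourier transform, at a matrix with eigenvalues $k$, is $\varphi_{ik}(a)$. It is even in $Y$. We must prove that it is positive.

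By symmetry, $\varphi_u(a)$ extends to an entire function of a complex symmetric matrix $U$ with eigenvalues $u$. It is bounded by a constant times $\exp[h(\max\operatorname{Re}u-\min\operatorname{Re}u)]$. The numbers $\operatorname{Re}u_j$ lie between the extreme eigenvalues of $\operatorname{Re}U$. By the Paley–Wiener–Schwartz theorem, $\mu$ is supported in
$$
\Omega=\{\|Y\|\le h\},
$$
the convex hull of the orbit of $a$. Put $p=\frac12\operatorname{tr}Y^2$. Off that orbit, $p<h^2$ on $\Omega$. Below, $C$ denotes positive constants.

**Step 1: an inversion formula.** For an invariant test function $\chi$,
$$
\langle\mu,\chi\rangle=C\int\varphi_{ik}(a)\,\hat\chi(k)\,|k_{12}k_{13}k_{23}|\,dk,\qquad k_{ij}=k_i-k_j .
$$
Put $\vartheta_{ij}=\tanh(\pi|k_{ij}|/2)$. Inserting the factor $\vartheta_{12}\vartheta_{13}\vartheta_{23}$ turns this integral into the inverse spherical transform of $\hat\chi$ on $SL(3,\mathbb R)$, evaluated at $e^a$. The Helgason–Gangolli Paley–Wiener theorem [5, Ch. IV, §7] says that this inverse transform is supported in any centred ball supporting $\chi$. It therefore vanishes at $e^a$ if $\chi$ is supported in $\{p<h^2\}$, and we may subtract it.

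The addition formula for $\tanh$ gives
$$
|k_{12}k_{13}k_{23}|\,(1-\vartheta_{12}\vartheta_{13}\vartheta_{23})
=\sum_{\rm cyclic}k_{13}k_{23}\,|k_{12}|\,(1-\vartheta_{12}).
$$
This reduction to single roots is in the spirit of Aomoto's inversion of the Abel transform [15]. The three terms contribute equally.

Use the coordinates $x=x_3$ and $v=x_2-x_1$. The multiplier $k_{13}k_{23}$ corresponds to $\partial_v^2-\partial_x^2$. Hence, on $\{p<h^2\}$, the distribution $\mu$ is a positive multiple of
$$
\tilde\mu(Y)=\int\big[(\partial_v^2-\partial_x^2)F\big](\operatorname{diag}OYO^T)\,dO, \tag{12}
$$
where
$$
F(x,v)\,dx=\int\omega(v-v')\,\Gamma_a(dx,dv'),\qquad
\omega(v)=\int|\nu|\,(1-\tanh\pi|\nu|)\,e^{i\nu v}d\nu .
$$
The function $\omega$ is smooth, and $\omega(0)>0$.

From now on measure $Y,x,v$ in units of $h$, and drop an overall positive factor. The shape becomes $\hat a=(-1,0,1)$ and the kernel becomes $\omega(h(v-v'))$. The map $O\mapsto x(Oe^{h\hat a})/h$ is smooth in $h\ge0$. At $h=0$ it is the diagonal of $O\hat aO^T$.

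**Step 2: the singularities.** Formula (12) reads $\tilde\mu=-J''(0)+J_1(0)$. Here $J(\varepsilon)$ and $J_1(\varepsilon)$ are densities of the function
$$
\mathbf n^TY\mathbf n-h^{-1}\ln|e^{h\hat a}\mathbf n'|\qquad\text{on }S^2\times S^2,
$$
taken with smooth weights coming from $\omega$ and $h^2\omega''$ respectively. For small $h$ the first weight is positive.

The critical values of this function are $y_j-\hat a_l$. Near $\Omega\setminus\{0\}$ they can vanish only for $j=l$. The eigenvalue $y_j$ is then simple, and the critical points have signature $(2,2)$.

By the Morse lemma with parameters, the function near such a point is its critical value plus $|\mathbf r_1|^2-|\mathbf r_2|^2$, with $\mathbf r_i\in\mathbb R^2$. After integration over the two angles, the local density at displacement $e$ from the critical value is
$$
\int_{\max(0,-e)}^\infty V(b+e,b)\,db
$$
with $V$ smooth. This is a smooth function plus $|e|$ times a smooth function, and the latter equals $-V(0,0)/2$ at $e=0$. Consequently
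$$
\tilde\mu=\sum_{j=1}^3\beta_j(Y)\,\delta(y_j-\hat a_j)+f_h(Y),\qquad\beta_j>0 . \tag{13}
$$
On each region cut out by the three hypersurfaces, and away from $Y=0$, the function $f_h$ is smooth up to the boundary, jointly in $Y$ and $h\ge0$. By evenness it suffices to study it for $y_2<0$.

**Step 3: the limit $h=0$.** Now $J_1=0$, and $J$ is proportional to the probability density of $\mathbf n^TY\mathbf n-\mathbf n'^T\hat a\mathbf n'$. A Gaussian integral in polar coordinates gives, for $\operatorname{Im}\tau>0$,
$$
\prod_j\big(-i(\tau-y_j)\big)^{-1/2}=C\int_0^\infty k^{1/2}e^{ik\tau}\big\langle e^{-ik\,\mathbf n^TY\mathbf n}\big\rangle\,dk .
$$
Apply Parseval's identity to this function at $\tau+\varepsilon$ and the corresponding function for $\hat a$ at $\tau$. Take imaginary parts and let $\operatorname{Im}\tau\to0$. For $-1<y_1<y_2<0<y_3<1$ and small $\varepsilon$, the result is
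$$
J'(\varepsilon)=C\sum_j\int_{\hat a_j}^{y_j-\varepsilon}\frac{d\tau}{\sqrt{|P_{\hat a}(\tau)P_Y(\tau+\varepsilon)|}},
$$
where $P_{\hat a}$ and $P_Y$ are the monic characteristic polynomials.

The three intervals are disjoint. Each contains exactly one root $\tau_j$ of
$$
P(\tau)=(1-\theta)P_{\hat a}(\tau)+\theta P_Y(\tau+\varepsilon),\qquad0<\theta<1 .
$$
With $\theta$ as the variable of integration, the $j$-th integral becomes
$$
\pm\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}\,|P'(\tau_j)|},
$$
with signs $+,-,-$. Since $\sum_j1/P'(\tau_j)=0$,
$$
J'(\varepsilon)=-C\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}\;P'(\tau_3)} .
$$

We have $P_Y'-P_{\hat a}'=1-p$. After the harmless shift $\tau\to\tau-\theta\varepsilon$, the first-order effect of $\varepsilon$ is thus to add the constant $\varepsilon\theta(1-\theta)(1-p)$ to $P$. Differentiation gives
$$
f_0=C(1-p)\int_0^1\sqrt{\theta(1-\theta)}\;\frac{\tau_3}{P'(\tau_3)^3}\,d\theta .
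$$
Put $p_\theta=1-\theta+\theta p$. The largest root satisfies $\tau_3\ge\sqrt{p_\theta/3}$ and $0<P'(\tau_3)\le3p_\theta$. Restricting the integral to $1-\theta<p/2$, we obtain
$$
f_0\ge C\,\frac{1-p}{p}\qquad\text{on }\Omega\setminus\{0\}. \tag{14}
$$

**Step 4: the vertex.** The bound (14) vanishes at $y=\hat a$, so we compute the limit of $f_h$ there exactly.

Just outside the face $y_3=1$, with $p<1$, we have $\tilde\mu=0$. The boundary value of $f_h$ from inside is therefore its jump across this face. The function $J_1$ is continuous there. The relevant part of $J$ is
$$
\int^{\min(1+\varepsilon,\,y_3)}B(x-\varepsilon,x)\,dx .
$$
Here $B(x',x)$ is obtained by averaging $\omega$ with (6), and then with (9) at $x'$ and its flat version at $x$. It is smooth up to the endpoints, and positive for small $h$.

The inside value of $-J''(0)$ minus the outside value is $(\partial_x-\partial_{x'})B(1,1)$. By (11) this equals
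$$
\frac B4\Big[h\coth2h+h\coth h-\frac1{y_3-y_1}-\frac1{y_3-y_2}\Big].
$$
At $y=\hat a$ the bracket is $h\coth2h+h\coth h-\frac32$. It is zero at $h=0$ and positive for $h>0$.

On $\Omega$ we have $1-p\ge C|y-\hat a|$. By Step 2, $f_h\to f_0$ in $C^1$ near the vertex, and uniformly away from the origin. So, for each fixed $p_0>0$ and all sufficiently small $h$,
$$
f_h\ge f_0-o(1)\,|y-\hat a|\ge0\qquad\text{on }\Omega\cap\{p\ge p_0\}.
$$

**Step 5: the origin.** The Morse lemma at the saddle points of $h^{-1}\ln|e^{h\hat a}\mathbf n'|$ gives
$$
F=-F_1\ln|x|+F_2
$$
near $x=0$. The functions $F_1,F_2$ are smooth in $(x,v,h)$, and $F_1(0,0)>0$ for small $h\geq 0$.

On a fixed shell around $Y=0$, it follows that $\epsilon^2\tilde\mu(\epsilon Y)$ is the rotational average of
$$
(\partial_x^2-\partial_v^2)\big[F_1(\epsilon x,\epsilon v)\ln|x|\big]+O(\epsilon^2|\ln\epsilon|).
$$
Step 2 applies to this average, because $-\ln|x|$ is, up to a smooth term, the density produced by a fixed two-dimensional saddle. As $\epsilon\to0$, its δ-coefficient and its density converge to those of $F_1(0,0)\int\partial_x^2\ln|x|\,dO$. The convergence is uniform on the shell and in small $h$.

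This limit depends on $h$ only through the factor $F_1(0,0)$. Its density is bounded below by a positive constant, by (14). Hence $f_h>0$ for $0<p<p_0$, with $p_0$ independent of small $h$.

The resulting singularity has degree $-2$ and is integrable in five dimensions. No additional distribution is supported at $Y=0$. Indeed, integration by parts in (12) shows that a test function cut off at radius $\epsilon$ contributes $O(\epsilon^3|\ln\epsilon|)$.

**Step 6: the orbit of $a$.** Return to the original units. We have shown that $\mu=\mu_1+\mu_2$, where $\mu_1$ is a finite positive measure on $\Omega$ giving no mass to the orbit, and $\mu_2$ is supported on the orbit. The eigenvalues of $a$ are distinct, so the Laplace transform of $\mu_2$ is $\mathcal D_y\psi_u(y)|_{y=a}$ for some differential operator $\mathcal D$.

Take $u=Lu_0$, with $u_0$ traceless and strictly increasing. Divide the Laplace transforms by $\psi_u(a)$ and let $L\to\infty$.

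* The ratio $\varphi_u(a)/\psi_u(a)$ is positive and bounded, since (6) and (8) give $\Gamma_a\le C\,\Gamma^0_a$.
* The contribution of $\mu_1$ tends to zero by dominated convergence. Indeed, $\psi_u(y)/\psi_u(a)\le1$ on $\Omega$ by convexity, and this ratio tends to zero for $y\ne a$.
* If $\mathcal D$ has order $l$ and principal symbol $\mathcal D_l$, it contributes $L^l(\mathcal D_l(u_0)+o(1))$. This is because the integral defining $\psi_u(a)$ concentrates at diagonal $O$.

Thus $\mathcal D$ is a nonnegative constant. The distribution $\mu$ is a positive measure, and Theorem 3 is proved. ∎

## 6. The phase condition

In higher dimensions we distinguish critical points by their phases in an oscillatory integral. The argument works for any group, so we give it in general notation.

Let $G$ be a connected noncompact simple Lie group with finite centre. Let $K$ be a maximal compact subgroup and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, with Weyl group $W$ and roots $\beta$ of multiplicities $m_\beta$.

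A compactly supported measure $m$ on $\mathfrak a$ is *linearizable* if
$$
\int\varphi_u(a)\,m(da)=\int_{\mathfrak p}e^{\langle u,Y\rangle}\mu(dY),\qquad u\in\mathfrak a,
$$
for a positive $K$-invariant measure $\mu$. As in Section 2, such a $\mu$ has compact support, and its existence is equivalent to that of an effective process. For $SL(N,\mathbb R)$ the spaces $\mathfrak p$ and $\mathfrak a$ consist of traceless symmetric and diagonal matrices, and the roots are $y_i-y_j$ with multiplicity one.

Suppose the rank is at least two. Fix a root $\alpha$, let $M$ be the centralizer of $\ker\alpha$, and put $K_M=K\cap M$. The symmetric part of the Lie algebra of $M$ is
$$
\mathfrak p_M=\ker\alpha\oplus\mathbb R^{n_\alpha},
$$
where $n_\alpha-1$ is the total multiplicity of the positive roots proportional to $\alpha$. For $SL(N,\mathbb R)$, these are the matrices that are diagonal except for one $2\times2$ block.

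Let $\mathcal T_b$ be the $K_M$-invariant distribution on $\mathfrak p_M$ with Fourier transform $\varphi^M_{ik}(b)$. By the Paley–Wiener theorem it is supported on the $K_M$-orbits of the segment $I_b$, which joins $b\in\mathfrak a$ to its projection on $\ker\alpha$. If $n_\alpha=2$, it is the positive measure (7).

Choose a generic $\kappa\in\ker\alpha$. For $Z\in\mathfrak p_M$, conjugate under $K_M$ to $y\in\mathfrak a$, put
$$
\sigma(Z)=\sum_{\beta(\kappa)>0}m_\beta\operatorname{sgn}\beta(y),\qquad q=\sum_{\beta(\kappa)>0}m_\beta .
$$
Call $Z$ *nondegenerate* if none of these $\beta(y)$ vanishes.

**Lemma.** *Let $m$ be linearizable and supported on finitely many regular elements. Let $b\in W\operatorname{supp}m$. Suppose that the line containing $I_b$ meets $W\operatorname{supp}m$ only at $b$ and its reflection in $\ker\alpha$; for a single shape this is automatic. Then there are a complex constant $c\ne0$ and a positive measure $\nu$ such that*
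$$
c\,\langle\mathcal T_b,\chi\rangle=\int e^{-i\pi\sigma(Z)/4}\chi(Z)\,\nu(dZ) \tag{15}
$$
*for every $K_M$-invariant test function $\chi$ supported in the nondegenerate set.*

*Proof.* Let $\operatorname{pr}$ be the orthogonal projection onto $\mathfrak p_M$. We compute in two ways the Cesàro limit, as $L\to+\infty$, of
$$
L^{q/2}\int e^{iL\langle\kappa,Y-b\rangle}\chi(\operatorname{pr}Y)\,\mu(dY). \tag{16}
$$

First average over $K$. The phase $\langle\kappa,\operatorname{Ad}(O^{-1})Y\rangle$ is a function on the $q$-dimensional manifold $K/K_M$. It is critical exactly when $Z=\operatorname{Ad}(O^{-1})Y\in\mathfrak p_M$. Its Hessian there has eigenvalues $-\beta(\kappa)\beta(y)$ with multiplicities $m_\beta$, up to positive normalizations.

All critical points in the support of the amplitude are nondegenerate. Stationary phase therefore applies uniformly for $Y$ in the compact support of $\mu$. Each critical point contributes a positive multiple of
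$$
e^{iL\langle\kappa,Z-b\rangle}\,e^{-i\pi\sigma(Z)/4}\,\chi(Z).
$$
Averaging over $L$ retains the points with $\langle\kappa,Z-b\rangle=0$. By dominated convergence we get the right side of (15), with $\nu$ independent of $\chi$.

For the second computation use the general form of (5),
$$
\varphi_u(a)=\int_{K/K_M}\varphi^M_u(\xi(O))\,\varrho(O)\,dO .
$$
Here $\xi(O)$ is the $M$-component of $e^aO$ in a parabolic decomposition, and $\varrho$ is smooth and positive. Fourier inversion of $\chi$ turns (16) into
$$
L^{q/2}\int m(da)\int_{K/K_M}e^{iL\langle\kappa,H(e^aO)-b\rangle}\,\langle\mathcal T_{\xi(O)},\chi\rangle\,\varrho(O)\,dO,
$$
where $H$ is the Iwasawa projection. The amplitude is smooth, since derivatives of $\varphi^M_{ik}$ grow at most polynomially in $k$.

We use the theorem of Duistermaat, Kolk and Varadarajan [13, §§5–6]: for regular $a$, the function $\langle\kappa,H(e^aO)\rangle$ on $K/K_M$ is a Morse function whose critical points are the cosets of Weyl group elements. At these points $\xi(O)$ has shape in $Wa$. Since $\kappa$ is generic, only the critical point corresponding to $b$ survives the average over $L$. It gives the left side of (15). ∎

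When $n_\alpha=2$, the measure $\mathcal T_b$ charges every part of $I_b$. Taking $\chi\ge0$ with small support in (15), we obtain the phase condition:
$$
\sigma\ \text{is constant modulo }8\ \text{on the nondegenerate points of }I_b . \tag{17}
$$

## 7. Higher dimensions and other groups

**Theorem 4.**

*(i) If $N\ge4$, a fixed shape is linearizable only when all its entries are equal.*

*(ii) Let $N\ge3$ and $b_0>0$. Among probability distributions of shapes with $\max|a_k|\le b_0$, those with no effective δ-process form an open dense set in the weak topology. In particular, some have smooth densities.*

*Proof.* (i) By Section 3 and Theorem 2, every three consecutive entries form an arithmetic progression. So $a$ itself is an arithmetic progression. If it is not constant, Section 3 reduces it to $b=h(-3,-1,1,3)$ with $h>0$.

Take $\alpha=y_4-y_1$. Up to a scalar matrix, take $\kappa=(0,\kappa_2,\kappa_3,0)$ with $\kappa_2<0<\kappa_3$. Along $I_b$ the outer entries move to zero and pass the inner ones. Exactly two roots positive on $\kappa$ change sign, namely $y_1-y_2$ and $y_3-y_4$. Both change from negative to positive. Thus $\sigma$ changes by $4$, contrary to (17).

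(ii) Openness follows from Section 2. Finitely supported distributions in general position are dense. Pass to traceless parts, choose a shape $b$ in the support, and take $\alpha=y_N-y_1$. General position gives the hypotheses of the Lemma and $b_2-b_1\ne b_N-b_{N-1}$. The segment $I_b$ then crosses a single wall at an interior point, and $\sigma$ changes there by $\pm2$. ∎

**Theorem 5.** *Let $G$ be a connected noncompact simple Lie group with finite centre. Every $a\in\mathfrak a$ is linearizable if and only if $G$ is complex or is locally isomorphic to $SL(2,\mathbb R)$.*

*Proof.* For complex $G$, Harish-Chandra's formula [5, Ch. IV] is
$$
\varphi_u(a)=\prod_{\beta>0}\frac{\beta(a)}{\sinh\beta(a)}\int_Ke^{\langle u,\operatorname{Ad}(O)a\rangle}dO .
$$
Together with Theorem 1 this proves sufficiency.

For necessity, consider first rank one, with $\mathfrak p=\mathbb R^n$. Harish-Chandra's expansion [5, Ch. IV, §§5–6] gives, as $r\to\infty$,
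$$
e^{\rho r}\varphi_u(r)=\mathbf c(u)e^{ur}(1+o(1))+\mathbf c(-u)e^{-ur}(1+o(1)).
$$
Here $\rho$ is the half-sum of positive roots, the errors are uniform for small complex $u$, and $\mathbf c$ has a simple pole at zero. Hence $r^{-1}e^{\rho r}\varphi_{u/r}(r)$ tends to a nonzero multiple of $\sinh u/u$. The convergence includes $u=0$, by the maximum principle.

Normalize the measures that linearize $r$, and shrink them by the factor $r$. They become rotation-invariant probabilities on the unit ball of $\mathbb R^n$, whose projections on a line tend to the uniform distribution on $[-1,1]$. Such projections have second moment at most $1/n$, while the limit has second moment $1/3$. Thus $n\le3$.

In higher rank, let $\alpha$ be a simple root and let $b$ lie in the open positive chamber. All of $I_b$ is nondegenerate, and $\sigma$ is constant on it. By (15), $\mathcal T_b$ is a constant multiple of a positive measure. Its total mass is $\varphi_0^M(b)>0$, so it is positive. The rank-one argument now gives $n_\alpha\le3$.

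When $2\alpha$ is also a root, $m_\alpha$ is even, and so $n_\alpha\geq4$. The root system is therefore reduced, with multiplicities $1$ or $2$.

Suppose that the rank is at least two and some root $\alpha$ has multiplicity one. By irreducibility there is a root $\beta$ neither proportional nor orthogonal to $\alpha$. Take a generic point of $\ker\beta$, and move it slightly away from $\ker\alpha$, perpendicularly to $\ker\alpha$, to a regular point $b$. The segment $I_b$ crosses $\ker\beta$. There $\sigma$ changes by $\pm2m_\beta\in\{\pm2,\pm4\}$, contrary to (17).

So either all multiplicities equal two, or the rank and the multiplicity both equal one. By the classification of symmetric spaces [16, Ch. X], these are the two stated cases. ∎

## 8. Conclusion

The permutation symmetry of $w^{(X)}$ about $-\eta_0$, which formula (1) expresses, holds for all the kick processes considered here. We have shown that for real matrices with $N\ge3$ it generically does not come from any isotropic δ-process. No redefinition of the noise within that class makes (1) exact for such kicks, and (3) must be used instead. In two dimensions the redefinition always exists and is given by (7).

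In three dimensions the obstruction is tied to the asymmetry of the Lyapunov spectrum, which is the reason for introducing non-Gaussian noise in [1]. Volume-preserving kicks of fixed shape with $\lambda_2\ne0$ have no effective δ-process, however weak they are. Those with $\lambda_2=0$ have one if they are weak enough. We have not proved that the restriction $h<h_0$ in Theorem 3 can be removed. This is the only case of a fixed shape in $GL(N,\mathbb R)$ left undecided.

## References

[1] A. S. Il'yn, V. A. Sirota, K. P. Zybin, *Statistical properties of the T-exponential of isotropically distributed random matrices*, arXiv:1506.02056.

[2] A. S. Il'yn, V. A. Sirota, K. P. Zybin, *Infinite products of random isotropically distributed matrices*, arXiv:1607.03616.

[3] A. S. Il'yn, A. V. Kopyev, V. A. Sirota, K. P. Zybin, *Long-term properties of finite-correlation time isotropic stochastic systems*, arXiv:2203.00478.

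[4] A. Gamba, I. V. Kolokolov, *The Lyapunov spectrum of a continuous product of random matrices*, arXiv:cond-mat/9610192.

[5] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984.

[6] A. H. Dooley, N. J. Wildberger, *Harmonic analysis and the global exponential map for compact Lie groups*, Funct. Anal. Appl. 27 (1993).

[7] A. A. Klyachko, *Random walks on symmetric spaces and inequalities for matrix spectra*, Linear Algebra Appl. 319 (2000).

[8] A. Alekseev, E. Meinrenken, C. Woodward, *Linearization of Poisson actions and singular values of matrix products*, Ann. Inst. Fourier 51 (2001).

[9] F. Rouvière, *Symmetric Spaces and the Kashiwara–Vergne Method*, Lecture Notes in Math. 2115, Springer, 2014.

[10] K. Trimèche, *Transformation intégrale de Weyl et théorème de Paley–Wiener associés à un opérateur différentiel singulier sur $(0,\infty)$*, J. Math. Pures Appl. 60 (1981).

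[11] M. Rösler, M. Voit, *Sonine formulas and intertwining operators in Dunkl theory*, Int. Math. Res. Not. (2021).

[12] C. McSwiggen, S. Sahi, *The Opdam–Cherednik kernel is the Laplace transform of a positive measure*, arXiv:2606.15185.

[13] J. J. Duistermaat, J. A. C. Kolk, V. S. Varadarajan, *Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups*, Compositio Math. 49 (1983).

[14] P. Sawyer, *Spherical functions on symmetric cones*, Trans. Amer. Math. Soc. 349 (1997).

[15] K. Aomoto, *Sur les transformations d'horisphère et les équations intégrales qui s'y rattachent*, J. Fac. Sci. Univ. Tokyo Sect. I 14 (1967).

[16] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.
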